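# Rounds, Noise and the Cost of Learning Geometric Concepts from Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for learning Boolean combinations of $s$ halfspaces to error $\epsilon$ in a space of constant dimension $d\ge2$. A statistical query of tolerance $\tau$ is charged $\tau^{-2}$. We first show that, for every constant $R$ and a suitable constant $s$, an algorithm that asks its queries in $R$ parallel rounds has cost $\Omega(\epsilon^{-2-(d-1)/R})$, even without noise. Next we show that under malicious classification noise of rate $\eta\ge C\epsilon$, learning the region between two parallel hyperplanes costs $\Omega(\epsilon^{-2}(\eta/\epsilon)^{d-1})$ with any number of rounds. Both bounds hold under the uniform distribution. Both also apply to the sample size of locally private learners that use each example once. Finally, we give an algorithm for arbitrary distributions that uses free unlabeled examples. For constant $s$ and $R$, and $\eta$ bounded away from $1/2$, it meets the larger of the two bounds up to one logarithmic factor. This holds at every noise rate for private learning, and at rates $\eta\le\epsilon^{1-1/(2R)}$ for statistical queries. At higher rates the statistical query version loses a further factor of $O(\eta/\epsilon)$.

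**Keywords:** computational learning theory, geometric concepts, statistical queries, parallel rounds, lower bounds

## 1. Introduction

We determine how the cost of learning geometric concepts depends on the number of rounds of queries and on the noise rate. Our starting point is the work of Bshouty, Goldman and Mathias [5]. Their algorithms cut the domain into about $\epsilon^{-d}$ pieces and classify all the pieces with one parallel round of statistical queries. The algorithms tolerate malicious classification noise, and the authors propose boosting as a way to remove $d$ from the exponent of $1/\epsilon$. We ask whether a statistical query algorithm can have this smaller exponent while keeping either few rounds or the noise tolerance. For hyperplanes of unrestricted slope, we show that it needs $\Omega(d)$ rounds and cannot tolerate any constant rate of malicious classification noise.

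We first consider noise-free learning under the uniform distribution. For constant $R$, we construct unions of $O(R)$ thin slabs that cost $\Omega(\epsilon^{-2-(d-1)/R})$ to learn in $R$ rounds. In two and three dimensions one slab is enough.

Next we consider malicious classification noise of rate $\eta$. We show that the adversary can conceal a slab of thickness about $\epsilon$ in a band of thickness about $\epsilon/\eta$. For constant $\eta>0$ this forces cost $\Omega(\epsilon^{-(d+1)})$, however many rounds are used.

Finally, we give an algorithm that works under any distribution, given unlabeled examples. Our bounds are all governed by the quantity

$$\epsilon^{-2}\Lambda^{d-1},\qquad\text{where}\quad \Lambda=\max\{\epsilon^{-1/R},\ \eta/\epsilon\}. \tag{1}$$

Fix $d$, $R$ and a large enough $s$, and keep $\eta$ away from $1/2$. Up to a factor $O(\log(1/\epsilon))$, the quantity (1) is the optimal sample size for locally private learning. To the same accuracy it is the optimal statistical query cost whenever $\eta\le\epsilon^{1-1/(2R)}$, and in particular without noise. For statistical queries at a constant noise rate, we locate the exponent of $1/\epsilon$ only between $d+1$ and $d+2$.

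We note that these are bounds on query algorithms. They do not contradict the boosting theorem of [5], which counts examples that the learner inspects directly. With such access, $O(\epsilon^{-1}\log(1/\epsilon))$ examples suffice for fixed $s$ and $\eta<1/2$ [22].

## 2. Preliminaries

The dimension $d\ge2$ is fixed. Constants, including those in asymptotic notation, may depend on $d$. The instance space $\mathcal X$ is a unit cube in $\mathbb R^d$. As in [5], $\mathcal C_s^{\rm linear}$ is the class of $\{0,1\}$-valued Boolean functions of at most $s$ halfspaces.

An example is a point $x$ drawn from a distribution $\mathcal D$, with a label that equals 1 with probability $p(x)$. For a target $f$, *malicious classification noise* of rate $\eta<1/2$ means that $|p(x)-f(x)|\le\eta$ for all $x$. This is Sloan's model [25] with the adversary's strategy fixed in advance, and is also called Massart noise. The learner knows $s$, $\eta$ and $\epsilon$, and may draw unlabeled examples free of charge. With probability at least $2/3$, it must output a hypothesis $g$ with $\mathcal D(g\ne f)\le\epsilon$.

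A learner obtains information about labels through one of two kinds of query.

- A *statistical query* [21] consists of a function $\chi:\mathcal X\times\{0,1\}\to[-1,1]$ and a tolerance $\tau\in(0,1]$. The answer is any number within $\tau$ of the expectation of $\chi$ on a possibly noisy example. The query costs $\tau^{-2}$, which is the order of the work needed to answer it by sampling.
- A *private query* [20] is a randomized map $Q$ from examples to a countable set of messages. It must satisfy $Q(m\mid x,y)\le e\,Q(m\mid x',y')$ for all messages and all pairs of examples. The answer is the output of $Q$ on a fresh example. The query costs 1.

An *$R$-round algorithm* submits $R$ batches of queries, each chosen after the previous batch has been answered. Its *cost* is the worst-case total cost of its queries. Computation between rounds is not charged.

For the lower bounds, $\mathcal D$ is uniform and $\mathcal X=I\times[-\frac12,\frac12]$, where $I=[0,1]^{d-1}$. We write points as $(u,v)$ with $u\in I$, and use $\langle\cdot,\cdot\rangle$ for the Lebesgue inner product on $I\times\mathbb R$. For $z=(a,b)\in\mathbb R^{d-1}\times\mathbb R$ and a function $\Delta$ on $I\times\mathbb R$, define

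$$\Delta^z(u,v)=\Delta(u,\ v-a\cdot u-b).$$

This shear preserves volume and moves each point vertically by at most $\|z\|_1$. Put $w=2\epsilon$, and define the *slab*

$$S_z=\{(u,v)\in I\times\mathbb R:\ |v-a\cdot u-b|\le w/2\}.$$

A slab has volume $w$ and is defined by two halfspaces.

## 3. Previous Work

Bshouty, Goldman, Mathias, Suri and Tamaki [6] learn $\mathcal C_s^{\rm linear}$ under any distribution with random classification noise. Bshouty [4] gives a more general composition theorem, with a statistical query version. Aslam and Decatur [2] show how to boost statistical query algorithms. Known limits on parallel boosting [19] and on boosting with Massart noise [10] concern boosters that treat the weak learner as a black box. Our lower bounds make no such assumption.

There has also been work on rounds of queries. Kasiviswanathan *et al.* [20] relate private and statistical queries, and separate one round from two using masked parities. Daniely and Feldman [9] and Dagan and Feldman [8] prove one-round lower bounds for halfspaces when the dimension grows and the distribution is unknown. Edmonds, Nikolov and Pitassi [15], building on [16], characterize one-round private agnostic learning by a factorization norm. Closest to our first result, Joseph, Mao and Roth [18] separate every number of private rounds from the next using pointer chasing. Our construction can be read as a geometric chain of pointers. We know of no earlier result that gives the exponent of $1/\epsilon$ for these concepts as a function of the number of rounds.

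Statistical query lower bounds with Massart noise are known in growing dimension [11], [12]. They use the noise to match moments, following the method of Diakonikolas, Kane and Stewart [13]. We borrow this idea. In fixed dimension we combine it with the classical smoothing property of the Radon transform [24]. The exponent in that property also appears in Alexander's discrepancy bound for halfspaces [1], which Chazelle, Matoušek and Sharir [7] prove using vanishing moments.

The single-query estimates in Lemma 2 are standard (see [3], [14], [16]), as is the sketching by random signs in Lemma 6. Our algorithm follows the partition-then-label plan of [5], applied repeatedly with Matoušek's partitions [23].

## 4. Hiding a Concept from a Round of Queries

In this section we prove the two lemmas used by both lower bounds.

### 4.1. Balanced Perturbations

Let $K=\lfloor d/2\rfloor$, so that $2K\ge d-1$. Call a bounded measurable function $\Delta$ on $I\times\mathbb R$ *$(h,V)$-balanced* if, for every $u\in I$, the function $\Delta(u,\cdot)$ vanishes outside $[-h,h]$ and

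$$\int|\Delta(u,v)|\,dv\le V,\qquad \int v^r\Delta(u,v)\,dv=0\quad(0\le r<K).$$

Let $J_H=[-H/d,H/d]^d$. Every $z\in J_H$ has $\|z\|_1\le H$.

**LEMMA 1** *Let $\Delta$ be $(h,V)$-balanced, let $H\ge h$, and let $z$ be uniform in $J_H$. Then every measurable $\psi$ with $|\psi|\le1$ satisfies*

$$\mathbf E\,\langle\psi,\Delta^z\rangle^2=O\!\left(V^2(h/H)^{d-1}\right).$$

**Proof:** Only points with $|v|\le2H$ contribute, so we set $\psi$ to zero elsewhere. Then $\|\psi\|_2^2\le4H$. Let $G(a,b)=\langle\psi,\Delta^{(a,b)}\rangle$ for all $(a,b)\in\mathbb R^d$. A hat denotes the Fourier transform in the last variable.

By Taylor's theorem and the vanishing moments, $|\hat\Delta(u,\omega)|\le V\min\{1,(h|\omega|)^K\}$. Since $2K\ge d-1$, this gives $|\hat\Delta(u,\omega)|^2\le V^2(h|\omega|)^{d-1}$. By Fubini's theorem,

$$\hat G(a,\omega)=\int_I e^{\mathrm i\omega a\cdot u}\,\hat\psi(u,\omega)\,\overline{\hat\Delta(u,\omega)}\,du .$$

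For $\omega\neq0$, Plancherel's theorem in $u$ yields

$$\int|\hat G(a,\omega)|^2da=\Big(\frac{2\pi}{|\omega|}\Big)^{d-1}\int_I|\hat\psi|^2|\hat\Delta|^2du\le(2\pi h)^{d-1}V^2\int_I|\hat\psi(u,\omega)|^2du .$$

Integrating over $\omega$ and applying Plancherel's theorem again, we get $\int G^2\le(2\pi h)^{d-1}V^2\cdot4H$. Dividing by the volume $(2H/d)^d$ of $J_H$ proves the lemma. □

### 4.2. Revealing One Parameter per Round

Let $\theta=(\theta_1,\dots,\theta_{R+1})$ have independent coordinates. Suppose that $\theta$ determines a target $f_\theta$ and a label function $p_\theta$. For $1\le j\le R$, let $p^{(j)}:\mathcal X\to[0,1]$ be determined by $\theta_1,\dots,\theta_j$.

**LEMMA 2** *Suppose that $\mathcal D$ is uniform and that the following hold.*

*(a) For every $j\le R$, every value of $\theta_1,\dots,\theta_{j-1}$ and every fixed $\psi:\mathcal X\to[-1,1]$, the conditional expectation of $\langle\psi,p_\theta-p^{(j)}\rangle^2$ is at most $\beta$.*

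*(b) For every value of $\theta_1,\dots,\theta_R$ and every fixed hypothesis $g$, the conditional probability that $\mathcal D(g\ne f_\theta)\le\epsilon$ is at most $1/2$.*

*Then every $R$-round algorithm that learns all these instances, using either kind of query, has cost $T\ge1/(400\beta)$.*

**Proof:** Consider an *ideal run*, in which round $j$ is answered as if the label function were $p^{(j)}$, with exact answers to statistical queries. We stop this run if it is about to exceed cost $T$.

The learner's coins and unlabeled examples are independent of $\theta$. Hence $(\theta_j,\dots,\theta_{R+1})$ is independent of $\theta_1,\dots,\theta_{j-1}$ together with the queries chosen for round $j$. Likewise, $\theta_{R+1}$ is independent of $\theta_1,\dots,\theta_R$ together with the output. By (b), the ideal run succeeds with probability at most $1/2$.

For a statistical query $\chi$ in round $j$, put $\psi(x)=(\chi(x,1)-\chi(x,0))/2$. The ideal answer differs from the true expectation by $2\langle\psi,p_\theta-p^{(j)}\rangle$. By (a) and Markov's inequality, it is invalid with conditional probability at most $4\beta/\tau^2$. So with probability at least $1-4\beta T$, all answers in the ideal run are valid. An oracle that gives the ideal answer whenever it is valid holds the success probability to $1/2+4\beta T$.

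For a private query $Q$ in round $j$, let $\pi$ be its output distribution on one fixed example. Then $Q(m\mid x,y)/\pi(m)\in[1/e,e]$ on the support of $\pi$. The function

$$\psi_m(x)=\frac{Q(m\mid x,1)-Q(m\mid x,0)}{(e-1/e)\,\pi(m)}$$

is therefore bounded by 1 in absolute value. Relative entropy is at most $\chi^2$-divergence. So, given $\theta$, the relative entropy of the ideal answer with respect to the real one is at most

$$e(e-1/e)^2\sum_m\pi(m)\langle\psi_m,p_\theta-p^{(j)}\rangle^2 .$$

The leading constant is less than 16. Apply the chain rule, taking expectations in the ideal run, and use (a). The relative entropy between the ideal and real laws of $\theta$ and the transcript is then at most $16\beta T$. By Pinsker's inequality, the real run succeeds with probability at most $1/2+\sqrt{8\beta T}$.

If $\beta T<1/400$, both success probabilities are below $2/3$. □

## 5. Learning $\mathcal C_s^{\rm linear}$ in $R$ Rounds Under a Uniform Distribution

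In this section we prove the lower bound on rounds. We choose the position of one slab in $R+1$ random steps of decreasing size. In four or more dimensions, low-order moments would reveal the small steps too cheaply. At each step we therefore add a few slabs that act as counterweights and restore these moments.

### 5.1. The Construction

Let $N=\binom{d+K-2}{d}$, the dimension of the space of polynomials of degree at most $K-2$ in $d$ variables. Thus $N=0$ for $d\le3$. We write $z^\alpha$ for the monomial with multi-index $\alpha$.

**LEMMA 3** *There is a constant $c_0>0$ with the following property. To each vector $t=(t_\alpha)_{1\le|\alpha|<K}$ with entries in $[-c_0,c_0]$ one can assign points $z_1(t),\dots,z_N(t)\in\mathbb R^d$, continuously in $t$, such that $\|z_i(t)-(0,i)\|_1\le1/5$ and*

$$\sum_iz_i(t)^\alpha=\sum_iz_i(0)^\alpha-t_\alpha\qquad(1\le|\alpha|<K).$$

**Proof:** There is nothing to prove if $K=1$. Otherwise choose $z_i(0)$ within $1/10$ of $(0,i)$ so that no nonzero polynomial of degree at most $K-2$ vanishes at all $N$ points. Generic points have this property.

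We claim that the map $(z_1,\dots,z_N)\mapsto(\sum_iz_i^\alpha)_{1\le|\alpha|<K}$ has a surjective derivative at this configuration. If not, there is a nonzero polynomial of degree less than $K$, with no constant term, whose gradient vanishes at every $z_i(0)$. Its partial derivatives have degree at most $K-2$, so they vanish identically, which is a contradiction. The implicit function theorem now gives a continuous local right inverse. □

Put $n=1+(R+1)N$ and $B=\max\{10,4n/c_0\}$. Let $H_1,\dots,H_{R+1}$ be the geometric sequence with

$$H_1=\frac1{2(N+1)B},\qquad H_{R+1}=2w .$$

Its ratio is $M=H_j/H_{j+1}=(8(N+1)B\epsilon)^{-1/R}$. We assume that

$$M\ge(N+1)B. \tag{2}$$

Define $\ell_j=BH_j$. Define $h_j=(N+1)\ell_{j+1}$ for $0\le j\le R$, and $h_{R+1}=w$. Then $h_0=1/2$, and (2) gives $h_j\le H_j$ for all $j\ge1$.

For $j\le R$, let $\theta_j$ be uniform in $J_{H_j}$. Let $\theta_{R+1}$ be uniform on the two points $0$ and $(0,2w)$. These choices are independent, and $\|\theta_j\|_1\le H_j$ for every $j$.

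**LEMMA 4** *There are sets $Y_j(\theta_j)$ of $N$ points, each depending only on $\theta_j$, such that the sets*

$$Z_{R+1}=\{0\},\qquad Z_{j-1}=(\theta_j+Z_j)\cup Y_j(\theta_j)$$

*have the following properties for $0\le j\le R+1$.*

*(i) Every $z\in Z_j$ satisfies $\|z\|_1+w/2\le h_j$.*

*(ii) $Z_j$ has $1+(R+1-j)N$ points, and their slabs are pairwise disjoint.*

*(iii) For $|\alpha|<K$, the sum $\sum_{z\in Z_j}z^\alpha$ does not depend on $\theta$.*

*Moreover, the slabs of $Y_j(\theta_j)$ lie in the region $v\ge3\ell_j/4$.*

**Proof:** The three properties hold for $Z_{R+1}$. Assume them for $Z_j$, and set

$$t_\alpha=\ell_j^{-|\alpha|}\sum_{z\in Z_j}\big((\theta_j+z)^\alpha-z^\alpha\big)\qquad(1\le|\alpha|<K).$$

By the binomial theorem and (iii), $t$ depends only on $\theta_j$. By (i), $|t_\alpha|\le2n(2/B)^{|\alpha|}\le c_0$. So we may define $Y_j(\theta_j)=\{\ell_jz_i(t):1\le i\le N\}$.

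The points of $\theta_j+Z_j$ satisfy $\|z\|_1+w/2\le2H_j\le\ell_j/5$. Their slabs are pairwise disjoint and lie in the region $|v|\le\ell_j/5$. The slab of $\ell_jz_i(t)$ lies in the region $|v-i\ell_j|\le\ell_j/5+w/2\le\ell_j/4$. These regions are disjoint, which proves (ii) for $Z_{j-1}$ and the last assertion.

The new points satisfy $\|z\|_1+w/2\le(N+\frac14)\ell_j$. Together with the bound for $\theta_j+Z_j$, this proves (i). Finally, for $1\le|\alpha|<K$, Lemma 3 gives

$$\sum_{z\in Z_{j-1}}z^\alpha=\sum_{z\in Z_j}z^\alpha+\ell_j^{|\alpha|}\sum_iz_i(0)^\alpha .$$

This proves (iii), the case $\alpha=0$ being covered by (ii). □

The target $f_\theta$ is the indicator of the union of the slabs of $Z_0$. These are $n$ disjoint slabs inside $\mathcal X$, so $f_\theta\in\mathcal C_{2n}^{\rm linear}$.

### 5.2. Analysis

**THEOREM 1** *There are constants $c,C>0$, depending only on $d$, for which the following holds. Let $R\ge1$ and $s_0=2+2(R+1)N$, and suppose that $\epsilon^{-1/R}\ge Cs_0$. Every $R$-round algorithm that learns $\mathcal C_{s_0}^{\rm linear}$ under the uniform distribution without noise, using statistical or private queries, has cost at least*

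$$c\,s_0^{-(d+1)}\,\epsilon^{-2-(d-1)/R}.$$

*For $d=2$ and $d=3$, we have $s_0=2$ for every $R$.*

**Proof:** We have $s_0=2n$ and $B=O(n)=O(R)$. Hence $(8(N+1)B)^{1/R}=O(1)$ and $M=\Omega(\epsilon^{-1/R})$. So (2) holds if $C$ is large enough. We apply Lemma 2 with $p_\theta=f_\theta$ and $p^{(j)}=f_{(\theta_1,\dots,\theta_j,0,\dots,0)}$.

We first check (a). Let $Z_j^*$ be the value of $Z_j$ when $\theta_{j+1}=\dots=\theta_{R+1}=0$. The set $Z_0$ consists of $\theta_1+\dots+\theta_j+Z_j$ and points determined by $\theta_1,\dots,\theta_j$. Since the slabs are disjoint,

$$p_\theta-p^{(j)}=\Delta^{\theta_1+\dots+\theta_j},\qquad\text{where}\quad\Delta=\sum_{z\in Z_j}\mathbf 1_{S_z}-\sum_{z\in Z_j^*}\mathbf 1_{S_z}.$$

For fixed $u$, the integral $\int v^r\mathbf 1_{S_z}(u,v)\,dv$ is a polynomial in $z$ of degree at most $r$. By Lemma 4, $\Delta$ is therefore $(h_j,2nw)$-balanced.

The function $\Delta$ depends only on $\theta_{j+1},\dots,\theta_{R+1}$. Fix every coordinate except $\theta_j$. Extend $\psi$ by zero, shear it by $-(\theta_1+\dots+\theta_{j-1})$, and apply Lemma 1 with $z=\theta_j$. Since $h_j/H_j=(N+1)B/M$, condition (a) holds with

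$$\beta=O\big(n^2w^2(B/M)^{d-1}\big)=O\big(n^{d+1}\epsilon^{2+(d-1)/R}\big).$$

We now check (b). Fix $\theta_1,\dots,\theta_R$, with sum $z$. One of the two remaining targets contains $S_z$, and the other contains $S_{z+(0,2w)}$. These two slabs are disjoint. Both avoid the counterweights from steps $1,\dots,R$, which the two targets share. By the last assertion of Lemma 4, both also avoid the counterweights from step $R+1$ of either target. The targets thus differ on a set of volume at least $2w=4\epsilon$, and no hypothesis is within $\epsilon$ of both. □

## 6. Learning a Slab with Malicious Classification Noise

In this section the adversary supplies the counterweight. The learner then sees almost nothing until it probes at the scale $\epsilon/\eta$.

**THEOREM 2** *There are constants $c,C>0$, depending only on $d$, for which the following holds whenever $C\epsilon\le\eta<1/2$. Every algorithm that learns a slab under the uniform distribution with malicious classification noise of rate $\eta$, using any number of rounds of statistical or private queries, has cost at least*

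$$c\,\epsilon^{-2}(\eta/\epsilon)^{d-1}.$$

**Proof:** The Gram matrix of $1,t,\dots,t^{K-1}$ on $[\frac12,1]$ is invertible. So there is a constant $C'\ge1$ such that any $K$ numbers in $[-1,1]$ are the moments $\int_{1/2}^1t^r\varphi(t)\,dt$, $0\le r<K$, of a polynomial $\varphi$ with $|\varphi|\le C'$ on $[\frac12,1]$.

Let $h=2C'w/\eta$. Then $h\ge4w$, and $h\le1/4$ if $C$ is large. Choose $\varphi$ so that

$$\int_{1/2}^1t^r\varphi(t)\,dt=-\frac{1-\eta/2}{w}\int_{-w/2}^{w/2}(v/h)^r\,dv\qquad(0\le r<K),$$

and define

$$\Delta(u,v)=(1-\eta/2)\,\mathbf 1[\,|v|\le w/2\,]+\frac wh\,\varphi(v/h)\,\mathbf 1[\,h/2\le v\le h\,].$$

This function is $(h,(1+C')w)$-balanced. Its two terms have disjoint supports, and the second is at most $\eta/2$ in absolute value.

Let $z$ be uniform in $J_{1/4}$. Take the target $\mathbf 1_{S_z}$ and the label function $\eta/2+\Delta^z$. The support of $\Delta^z$ lies in $\mathcal X$. The label function equals 1 on $S_z$ and lies in $[0,\eta]$ elsewhere, so the noise is legal.

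Let $R$ bound the number of rounds. Apply Lemma 2 with $\theta_1,\dots,\theta_R$ constant, $\theta_{R+1}=z$, and $p^{(j)}\equiv\eta/2$. By Lemma 1, condition (a) holds with $\beta=O(w^2h^{d-1})=O(\epsilon^2(\epsilon/\eta)^{d-1})$.

For (b), let $A$ be the positive region of a fixed hypothesis. Success requires $\mathcal D(A)\le3\epsilon$ and $\mathcal D(A\cap S_z)\ge\epsilon$. The last coordinate of $z$ is uniform on an interval of length $1/(2d)$, so each point lies in $S_z$ with probability at most $4d\epsilon$. By Markov's inequality, the success probability is at most $12d\epsilon$. This is at most $1/2$ if $C$ is large. □

## 7. Learning $\mathcal C_s^{\rm linear}$ Under an Arbitrary Distribution

In this section we give the upper bound. Each round partitions the region that is still unclassified, and classifies all but about a $1/\Lambda$ fraction of it. Write $\gamma=1-2\eta$, and assume $\epsilon\le1/2$.

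### 7.1. The Unlabeled Stage

We first use unlabeled examples to make the problem finite. The small parameter $\delta$ is fixed in the proof of Theorem 3.

**LEMMA 5** *From unlabeled examples the learner can construct a class $F\subseteq\mathcal C_s^{\rm linear}$ with $\ln|F|=O(s^d\log(1/\delta))$, a multiset $P$ of at least $1/\delta$ points, and a randomized map from $\mathcal X$ to $P$. With probability at least $0.98$, there is an $f'\in F$ with the following properties.*

*(i) The image of a labeled example is within total variation distance $(s+1)\delta$ of a uniform element of $P$ labeled by $f'$ with malicious classification noise of rate $\eta$.*

*(ii) A labeling of $P$ with error $\epsilon$ against $f'$ yields a hypothesis with error at most $2\epsilon+(s+1)\delta$ against $f$ under $\mathcal D$.*

**Proof:** Draw $O(\delta^{-1}\log(1/\delta))$ points. Let $\mathcal H$ contain one halfspace for each subset of them that a halfspace cuts out. Apply the $\epsilon$-net theorem [17] to symmetric differences of halfspaces. With probability $0.99$, every halfspace is within $\mathcal D$-distance $\delta$ of a member of $\mathcal H$.

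Let $F$ consist of the Boolean functions of $s$ members of $\mathcal H$. Then some $f'\in F$ is within $s\delta$ of $f$. Also $|F|\le|\mathcal H|^s2^{O(s^d)}$ and $|\mathcal H|=\delta^{-O(1)}$.

Call a class of points that $\mathcal H$ does not distinguish an *atom*. There are $\delta^{-O(1)}$ atoms. Draw a second sample $P$, of size $\delta^{-O(1)}$ and at least $1/\delta$. With probability $0.99$, its empirical distribution on atoms is within total variation distance $\delta$ of the true one. Map $x$ to a uniform element of $P$ in the same atom, or to a fixed element if there is none.

Relabeling by $f'$ on the set where $f'\ne f$ changes the law of an example by at most $s\delta$. After this change, the noise rate against $f'$ is at most $\eta$ on each atom. Replacing the atom weights by their empirical values changes the law by at most $\delta$ more. This proves (i).

For (ii), take the majority label in each atom. Since $f'$ is constant on atoms, this at most doubles the error on $P$. Passing to $\mathcal D$ and $f$ adds at most $(s+1)\delta$. □

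Until Theorem 3, we assume that $\mathcal D$ is uniform on $P$ and that $f\in F$.

### 7.2. The Algorithm

We use Matoušek's partition theorem [23]. For any $n_1$ points in $\mathbb R^d$ and any integer $2\le n_0<n_1$, it gives a partition into classes of between $n_0$ and $2n_0$ points. Each class is enclosed in a simplex, and every hyperplane crosses $O((n_1/n_0)^{1-1/d})$ of the simplices. To apply it to a multiset, separate repeated points slightly, so that every subset previously cut out by a halfspace still is.

Let $U\subseteq P$ have weight $\mu$, and let $2\le t\le|U|/2$. Taking $n_0=\lfloor|U|/t\rfloor$ divides $U$ into at most $2t$ *cells* with two properties.

- Every cell has weight between $m$ and $2m$, where $\mu/(2t)\le m\le\mu/t$.
- Every $g\in F$ is nonconstant on at most $C_1st^{1-1/d}$ cells, where $C_1\ge1$ is a constant.

For $g,g'\in F$, let $W(g,g')$ be the union of the cells on which $g$ is constant and $g'$ differs from $g$ somewhere. Let $b(g,g')$ be the number of these cells, and let

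$$E(g,g')=\Pr[\,x\in W(g,g')\text{ and the label differs from }g(x)\,].$$

Set

$$\kappa=\frac{\gamma^2\epsilon}{128R},\qquad\rho=\min\{(\epsilon/2)^{1/R},\ \kappa/\eta\},$$

where $\kappa/0=\infty$. Note that $\kappa\le\rho<1$. The algorithm appears in Figure 1.

> **Learn-In-Rounds**
>
> Set $U=P$. While $\mu=\mathcal D(U)>\epsilon/2$:
>
> 1. Set $\rho'=\max\{\rho,\kappa/\mu\}$, $t=\lceil(2C_1s/\rho')^d\rceil$, $k=\rho't/2$ and $\zeta=\kappa/\sqrt k$. Partition $U$ into cells.
> 2. With one round of queries, obtain a set $F'\subseteq F$ and estimates $\hat E(g,g')$ for $g\in F'$, $g'\in F$ (Lemma 6).
> 3. Choose $g\in F'$ such that $\hat E(g,g')\le\eta\,\mathcal D(W(g,g'))+\zeta\sqrt{b(g,g')}$ for all $g'\in F$. Halt if there is none.
> 4. Label by $g$ every cell on which $g$ is constant, and remove those cells from $U$.
>
> Label the rest of $U$ arbitrarily.

*Figure 1. The labeled stage of the algorithm.*

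By the choice of $t$, each member of $F$ is nonconstant on at most $k$ cells. These cells have total weight at most $2mk\le\rho'\mu=\max\{\rho\mu,\kappa\}$. The loop therefore runs at most $R$ times. We also have

$$\eta\rho'\mu\le\kappa\le\rho'\mu\le\rho. \tag{3}$$

### 7.3. Analysis

Let $L=\ln(1000R|F|^2)$.

**LEMMA 6** *Step 2 can be implemented so that, with probability at least $1-1/(100R)$, we have $f\in F'$ and*

$$|\hat E(g,g')-E(g,g')|\le\zeta\sqrt{b(g,g')}\qquad(g\in F',\ g'\in F).$$

*The cost is $O(L/\zeta^2)$ with private queries, and $O((1+\eta^2\rho/\kappa^2)L/\zeta^2)$ with statistical queries.*

**Proof:** In this proof, vectors are indexed by cells and norms are Euclidean. Let $y_i$ be the probability that an example lies in cell $i$ and has label 1. Let $c_i(g)$ be the weight of the points of cell $i$ where $g=1$, and put $r_g=y-c(g)$.

Define $\sigma=\sigma(g,g')$ to equal $1-2g$ on the cells of $W(g,g')$, and 0 on the others. Then $E(g,g')=\sigma\cdot r_g$ and $\|\sigma\|^2=b(g,g')$.

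Draw independent uniform sign vectors $\xi_1,\dots,\xi_q$. On an example in cell $i$, let $\chi_l$ equal the label times the $i$th entry of $\xi_l$. Outside $U$, let $\chi_l=0$. The expectation of $\chi_l$ is $\xi_l\cdot y$. Given an estimate $A_l$ of it, we set

$$\hat E(g,g')=\frac1q\sum_l(\xi_l\cdot\sigma)\big(A_l-\xi_l\cdot c(g)\big).$$

*Private queries.* Request a random sign with mean $\frac{e-1}{e+1}\chi_l$, which is a legal query. Multiply it by $\frac{e+1}{e-1}$ to obtain $A_l$, and take $F'=F$.

The summands of $\hat E$ are independent and have mean $\sigma\cdot r_g$. Each is bounded in absolute value by $4|\xi_l\cdot\sigma|$, so it is subgaussian with parameter $O(\|\sigma\|)$. By Hoeffding's inequality for subgaussian variables [26], the error is $O(\|\sigma\|\sqrt{L/q})$ except with probability $2e^{-L}$. A union bound over pairs shows that $q=O(L/\zeta^2)$ suffices.

*Statistical queries.* Let $A_l$ be the answer to $\chi_l$ with tolerance $\tau=\zeta/8$. For fixed vectors $x,x'$, the product $(\xi_l\cdot x)(\xi_l\cdot x')$ is subexponential with parameter $O(\|x\|\|x'\|)$. For $q\ge L$, Bernstein's inequality [26] gives

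$$\Big|\frac1q\sum_l(\xi_l\cdot x)(\xi_l\cdot x')-x\cdot x'\Big|\le\lambda\|x\|\|x'\|,\qquad\lambda=O(\sqrt{L/q}), \tag{4}$$

except with probability $2e^{-L}$. With probability at least $1-1/(100R)$, (4) holds for all pairs of the forms $(\sigma,r_g)$, $(\sigma,\sigma)$ and $(r_g,r_g)$. This event does not involve the oracle's answers in this round. Take $q$ large enough that $\lambda\le1/2$. Then, for each of these vectors $x$, the root mean square of the numbers $\xi_l\cdot x$ is within a factor of 2 of $\|x\|$.

The entries of $r_f$ are at most $2\eta m$ in absolute value, so $\|r_f\|\le\nu$, where $\nu=3\eta\mu/\sqrt t$. Let $F'$ consist of those $g$ for which the root mean square of the numbers $A_l-\xi_l\cdot c(g)$ is at most $\tau+2\nu$. Then $f\in F'$, and every $g\in F'$ has $\|r_g\|\le4(\tau+\nu)$.

For $g\in F'$, use (4) and bound the oracle's errors by the Cauchy–Schwarz inequality. This gives

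$$|\hat E-E|\le\|\sigma\|\big(2\tau+4\lambda(\tau+\nu)\big)\le\|\sigma\|(\zeta/2+4\lambda\nu).$$

So $q=O(L(1+\nu^2/\zeta^2))$ suffices. By (3), $\nu^2/\zeta^2=\frac92\eta^2\mu^2\rho'/\kappa^2\le\frac92\eta^2\rho/\kappa^2$. The cost $q/\tau^2$ is as claimed. □

**LEMMA 7** *If the conclusion of Lemma 6 holds, then Step 3 finds a function $g$, and Step 4 mislabels weight at most $\epsilon/(2R)$.*

**Proof:** Since $E(f,g')\le\eta\,\mathcal D(W(f,g'))$ for all $g'$, the target passes the test of Step 3. Let $g$ be any function that passes. Write $W=W(g,f)$ and $b=b(g,f)$, and let $a$ be the weight that Step 4 mislabels.

All mislabeled points lie in $W$, so $E(g,f)\ge(1-\eta)a$. On every cell of $W$, either $f$ is nonconstant or the whole cell is mislabeled. Hence $\mathcal D(W)\le a+\rho'\mu$ and $b\le k+a/m$. The test with $g'=f$ now gives

$$(1-\eta)a\le\eta(a+\rho'\mu)+2\zeta\sqrt k+2\zeta\sqrt{a/m}.$$

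By (3), $\eta\rho'\mu\le\kappa$ and $\zeta^2/m\le4\kappa^2/(\rho'\mu)\le4\kappa$. Therefore $\gamma a\le3\kappa+4\sqrt{\kappa a}$. If $a>64\kappa/\gamma^2$, each term on the right is less than $\gamma a/2$, which is impossible. So $a\le64\kappa/\gamma^2=\epsilon/(2R)$. □

**THEOREM 3** *Let $s,R\ge1$, $0<\epsilon\le1/2$ and $0\le\eta<1/2$, and let $\Lambda$ be as in (1). Given unlabeled examples, $\mathcal C_s^{\rm linear}$ can be learned in $R$ rounds under any distribution with malicious classification noise of rate $\eta$. With private queries the cost is*

$$O\!\left((sR/\gamma)^{O(1)}\,\log(1/\epsilon)\;\epsilon^{-2}\Lambda^{d-1}\right).$$

*With statistical queries the same bound holds after multiplication by $1+(\eta/\epsilon)^2/\Lambda$, which is at most $1+\eta/\epsilon$.*

**Proof:** On the finite instance, Lemmas 6 and 7 show that with probability $0.99$ the error is at most $R\cdot\epsilon/(2R)+\epsilon/2=\epsilon$. In each round,

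$$1/\zeta^2=k/\kappa^2=O\big(s^d\rho^{-(d-1)}\kappa^{-2}\big),\qquad\Lambda\le1/\rho\le128R\Lambda/\gamma^2 .$$

Take $\delta=(\gamma\epsilon/(sR))^{C}$ for a large constant $C$. Then $L=O(s^d\log(sR/(\gamma\epsilon)))$, and summing the costs in Lemma 6 gives the stated bounds. Also $|U|\ge\epsilon/(2\delta)\ge2t$ in every round, as the partition requires.

We run the algorithm on the images of real examples under the map of Lemma 5. A statistical query is averaged over this map. Its expectation differs from that in the finite instance by at most $2(s+1)\delta\le\tau/2$, so it suffices to halve the tolerance. With $T$ private queries, the law of the whole run changes by at most $T(s+1)\delta\le0.01$. Both inequalities hold for large $C$, because $T$ and $1/\tau$ are at most a fixed polynomial in $sR/(\gamma\epsilon)$ times $\log(1/\delta)$.

By Lemma 5(ii), the final error is at most $3\epsilon$ with probability at least $0.96$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. □

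Combining the three theorems gives the result stated in the introduction.

**COROLLARY 1** *Fix $d\ge2$, $R\ge1$, $s\ge s_0$ and $\eta_0<1/2$. For $0\le\eta\le\eta_0$ and all sufficiently small $\epsilon$, consider the optimal cost of learning $\mathcal C_s^{\rm linear}$ in $R$ rounds, either under the uniform distribution or under arbitrary distributions with unlabeled examples. With private queries it is $\Omega(\epsilon^{-2}\Lambda^{d-1})$ and $O(\epsilon^{-2}\Lambda^{d-1}\log(1/\epsilon))$. The same holds for statistical queries if $\eta\le\epsilon^{1-1/(2R)}$. The constants depend on $d$, $R$, $s$ and $\eta_0$.*

**Proof:** If $\Lambda=\epsilon^{-1/R}$, use Theorem 1, since the adversary may add no noise. Otherwise $\eta/\epsilon>\epsilon^{-1/R}$ is large, and Theorem 2 applies. The upper bounds follow from Theorem 3, because $\eta\le\epsilon^{1-1/(2R)}$ implies $(\eta/\epsilon)^2\le\Lambda$. □

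**COROLLARY 2** *Without noise, the following hold for both kinds of query and in both distributional settings of Corollary 1.*

*(i) Let $A>2$ and $R$ be constants. Cost $O_s(\epsilon^{-A})$ for every fixed $s$ requires $R\ge(d-1)/(A-2)$, and any $R>(d-1)/(A-2)$ suffices.*

*(ii) Let $s=\lceil\ln(1/\epsilon)\rceil$. Then $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ rounds are necessary and sufficient for cost $\epsilon^{-2}\log^{O(1)}(1/\epsilon)$.*

**Proof:** Part (i) follows from Theorems 1 and 3. For (ii), write $\ell=\ln(1/\epsilon)$. With $R=\lceil\ell/\ln\ell\rceil$ we have $\Lambda\le\ell$, and Theorem 3 gives the upper bound.

Conversely, let $R\le c\,\ell/\ln\ell$ for a constant $c\le1$. For small $\epsilon$ we have $s_0\le s$ and $\epsilon^{-1/R}\ge\ell^{1/c}\ge Cs_0$. Theorem 1 gives cost $\Omega(\epsilon^{-2}\ell^{(d-1)/c-(d+1)})$. The exponent of $\ell$ exceeds any given constant when $c$ is small enough. □

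## 8. Concluding Remarks

We have shown that, without noise, every additional round lowers the exponent of $1/\epsilon$ needed to learn all constant-size combinations of halfspaces. Removing $d$ from that exponent takes $\Theta(d)$ rounds. With malicious classification noise of constant rate, no number of rounds brings the exponent below $d+1$.

Random classification noise of a known rate behaves differently. Replacing the label $y$ by $(y-\eta)/(1-2\eta)$ in the queries of Lemma 6, and rescaling, recovers the noise-free cost up to a factor $O((1-2\eta)^{-2})$. With enough rounds, a single slab therefore has exponent 2 under random noise of a constant rate, and at least $d+1$ under malicious classification noise of the same rate.

Three questions remain open. The first is the exact statistical query exponent at a constant rate of malicious classification noise, which lies between $d+1$ and $d+2$. The second is whether our upper bound can be attained with computation polynomial in $s$, since our algorithm searches through all of $F$. The third is how the tradeoff depends on the number of slopes when, as in the first class studied in [5], the slopes come from a known set.
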